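\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathbb{S}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Positive bases with maximal weighted cosine measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
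The cosine measure of a positive basis gives the same importance to every component of a gradient. In this paper, the components receive weights $a_1,\dots,a_n$ and the best positive basis of size $n+q$ is sought. Among orthogonal unions of minimal positive bases, this problem is equivalent to balancing $n$ jobs of sizes $a_i$ on $q$ machines. The main result is that the continuous relaxation of the balancing problem bounds every positive spanning set: the weighted cosine measure of $n+q$ vectors is at most $\sqrt q/(a_1+\dots+a_n)$. The bound is attained exactly when the weights can be split into $q$ groups with equal sums, and all sets attaining it are described. With equal weights, this proves conjectures of Hare, Jarry-Bolduc and Planiden and of B\"or\"oczky and Wintsche whenever $q$ divides $n$. When a few weights dominate, orthogonal unions need not be optimal. The largest factor by which a positive basis can outperform them is shown to be $(1+o(1))\sqrt{2\ln q}$.
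\end{abstract}

\noindent\textbf{Keywords} Positive basis $\cdot$ Positive spanning set $\cdot$ Cosine measure $\cdot$ Critical vector $\cdot$ Load balancing $\cdot$ Sphere covering

\section{Introduction}\label{sec:intro}

A positive basis of $\R^n$ is an inclusion-minimal set of vectors whose non-negative combinations fill the space. The notion goes back to Davis \cite{Davis}, who showed that the size $s$ of such a set satisfies $n+1\le s\le 2n$. Romanowicz \cite{Romanowicz} proved that every positive basis is assembled from $q=s-n$ minimal positive bases of complementary subspaces, each one after the first being translated by a so-called critical vector. Hare, Jarry-Bolduc and Planiden \cite{HJP} singled out the family $\Omega$, in which the critical vectors are zero, and its subfamily $\Omega^+$, in which the subspaces are also orthogonal. They reduced the maximization of the cosine measure over $\Omega^+$ to the integer program
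\begin{equation}\label{eq:ip}
\text{minimize } m_1^2+\dots+m_q^2\quad\text{subject to } m_1+\dots+m_q=n,
\end{equation}
and conjectured that an optimal positive basis always has zero critical vectors and orthogonal subspaces.

The cosine measure matters in derivative-free optimization because it converts a failed poll into a bound on the gradient \cite{CSV,KLT}. Suppose that $\nabla f$ is $\nu$-Lipschitz and that $f(x+\delta d)\ge f(x)$ for every $d$ in a positive spanning set $\set$ of unit vectors. Then $-\nabla f(x)^\top d\le\nu\delta/2$ for all $d\in\set$, and so $\|\nabla f(x)\|\le\nu\delta/(2\cm(\set))$. If some components of the gradient must meet tighter tolerances than others, then the quantity to control is $\|A\nabla f(x)\|$ for a positive definite matrix $A$. The same estimate holds with a \emph{weighted cosine measure} $\cm_A(\set)$ in place of $\cm(\set)$. Two Euclidean norms are now involved, so a change of variables does not remove $A$. We call its eigenvalues $a_1,\dots,a_n$ the weights.

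Earlier work on maximal cosine measures concerns equal weights, where the problem is that of covering a sphere by $s$ equal caps \cite{DVZ}. Positive bases of sizes $n+1$ and $2n$ are treated in \cite{Naevdal}. B\"or\"oczky and Wintsche \cite{BW} solved the covering problem for $s=n+2$ and conjectured that the configurations given by \eqref{eq:ip} solve it for every $s\le2n$. Ivanov \cite{Ivanov} recently settled $s=2n$. He also proved the general estimates
\begin{equation}\label{eq:ivanov}
\cm(\set)^{-2}\ge n+\frac{\pi}{4}(2n-s),\qquad \cm(\set)^{-2}\ge s\ln^2\frac{s}{s-n}.
\end{equation}
For unequal weights, the closest work we know is that of Gibson, Saldanha and Tomei \cite{GST}. They give trace conditions under which a simplex or a parallelotope can be inscribed in one ellipsoid and circumscribed about a concentric one.

Problem \eqref{eq:ip} can be read as the distribution of $n$ jobs of unit size among $q$ machines. This suggests a question that does not seem to have been asked: \emph{is the design of a positive basis for the weights $a_1,\dots,a_n$ governed by the distribution of jobs of sizes $a_1,\dots,a_n$?} We show that over $\Omega^+$ the two problems are equivalent (Theorem \ref{thm:omegaplus}). We then prove that every positive spanning set of size $n+q$ satisfies
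\[
\cm_A(\set)\le\frac{\sqrt q}{a_1+\dots+a_n},
\]
and that equality occurs only in $\Omega^+$, with all machines equally loaded (Theorem \ref{thm:main}). It follows that $\Omega^+$ is optimal up to a factor $1.061$ whenever no weight exceeds the average load. For equal weights, the theorem improves both estimates in \eqref{eq:ivanov} at every intermediate size, and it proves the conjectures of \cite{BW,HJP} when $q$ divides $n$. For arbitrary weights, giving up orthogonality gains at most a constant factor, whereas non-zero critical vectors can gain a factor asymptotic to $\sqrt{2\ln q}$, and no more (Theorem \ref{thm:price}).

The main tool is a lower bound, in the form of a trace, for the maximum of a quadratic function on a polytope. Bounds of this type were proved by Ball and Prodromou \cite{BP} for symmetric polytopes defined by tight frames, and their method was adapted to one-sided constraints in \cite{Ivanov}. Our bound comes from a maximum principle that reduces an arbitrary positive spanning set to a member of $\Omega$.

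Section \ref{sec:prel} collects definitions and background results. Section \ref{sec:main} proves the maximum principle, applies it to optimality over $\Omega^+$ and over all positive spanning sets, and then turns to dominant weights. Section \ref{sec:conc} reviews what has been obtained and what remains open.

\section{Preliminaries}\label{sec:prel}

We identify a finite list of non-zero vectors of $\R^n$ with the matrix $\set=\begin{bmatrix}d_1&\cdots&d_s\end{bmatrix}$, and we always write $q=s-n$. Repeated columns are allowed. Except in Section \ref{sec:max}, the columns are unit vectors. The norm $\|\cdot\|$ is Euclidean, and $\preceq$ is the positive semidefinite order on symmetric matrices.

\begin{definition}[Positive spanning set and positive basis]
We call $\set$ a \emph{positive spanning set} of $\R^n$ if $\{\set\lambda:\lambda\ge0\}=\R^n$. It is a \emph{positive basis} if this property is lost whenever a column is deleted. For given $n$ and $s$, the family of all positive bases is denoted by $\Pe$.
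\end{definition}

\begin{lemma}[{\cite[Theorem 2.3]{CSV}}]\label{lem:pss}
The following are equivalent:
(i) $\set$ positively spans $\R^n$;
(ii) $\set$ spans $\R^n$ and $\set\lambda=0$ for some $\lambda$ with positive entries;
(iii) every $u\ne0$ satisfies $d_i^\top u>0$ for some $i$.
\end{lemma}

Condition (iii) says that the polyhedron
\[
Q(\set)=\{x\in\R^n: d_i^\top x\le1\text{ for }i=1,\dots,s\}
\]
is bounded.

\begin{definition}[The sets $\Omega$ and $\Omega^+$ \cite{HJP}]
We write $\set\in\Omega$ if $\{1,\dots,s\}$ splits into \emph{blocks} $I_1,\dots,I_q$ such that the vectors indexed by $I_j$ positively span a subspace $L_j$ of dimension $|I_j|-1$, and $\R^n=L_1\oplus\dots\oplus L_q$. We write $\set\in\Omega^+$ if, in addition, the subspaces $L_j$ are pairwise orthogonal.
\end{definition}

We have $\Omega^+\subseteq\Omega\subseteq\Pe$. A positive basis lies outside $\Omega$ exactly when each of its decompositions in the sense of \cite{Romanowicz} uses a non-zero critical vector. Nothing else about critical vectors will be needed.

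Throughout, $A$ is a symmetric positive definite $n\times n$ matrix with eigenvalues $a_1\ge\dots\ge a_n$.

\begin{definition}[Weighted cosine measure]
The \emph{weighted cosine measure} of a set $\set$ of unit vectors is
\[
\cm_A(\set)=\min_{\|Au\|=1}\ \max_{1\le i\le s}d_i^\top u .
\]
The choice $A=\id$ gives the usual cosine measure $\cm(\set)$.
\end{definition}

By Lemma \ref{lem:pss}, $\cm_A(\set)>0$ exactly when $\set$ is a positive spanning set. In that case homogeneity gives
\begin{equation}\label{eq:radius}
\cm_A(\set)^{-1}=\max_{x\in Q(\set)}\|Ax\|.
\end{equation}

Next, we recall the version of \eqref{eq:ip} with unequal jobs, which is a classical scheduling problem \cite{CW}.

\begin{definition}[Loads and balanced weights]
Let $1\le q\le n$. The \emph{loads} of a partition of $\{1,\dots,n\}$ into non-empty groups $J_1,\dots,J_q$ are the numbers $\ell_j=\sum_{i\in J_j}a_i$. We denote by $\Lambda_q(A)$ the minimum of $\ell_1^2+\dots+\ell_q^2$ over all such partitions. The weights are \emph{$q$-balanced} if some partition has equal loads.
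\end{definition}

\begin{lemma}\label{lem:loads}
For $1\le q\le n$, we have $\tr A^2\le\Lambda_q(A)\le(\tr A)^2/q+\tr A^2$. If $m$ is a positive integer with $ma_1\le(\tr A)/q$, then
\[
\Lambda_q(A)\le\Big(1+\frac1{4m(m+1)}\Big)\frac{(\tr A)^2}{q}.
\]
\end{lemma}
\begin{proof}
The lower bound follows by expanding the squares. Take an optimal partition, with smallest load $\ell$ and largest load $\ell'$. If $i\in J_j$, then
\begin{equation}\label{eq:move}
\ell_j\le\ell+a_i .
\end{equation}
Otherwise $J_j\neq\{i\}$, and moving $i$ to the lightest group would change the objective by $2a_i(\ell+a_i-\ell_j)<0$. Multiplying \eqref{eq:move} by $a_i$, summing over $i$ and using $\ell\le(\tr A)/q$ gives the first upper bound.

The second is clear if $\ell'=\ell$. Otherwise $\ell'>(\tr A)/q\ge ma_1$, so the heaviest group has at least $m+1$ elements. One of them has $a_i\le\ell'/(m+1)$, and \eqref{eq:move} yields $\ell'/\ell\le1+1/m$. Summing the inequalities $(\ell_j-\ell)(\ell'-\ell_j)\ge0$, we obtain
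\[
\Lambda_q(A)\le(\ell+\ell')\tr A-q\ell\ell'\le\frac{(\ell+\ell')^2}{4\ell\ell'}\,\frac{(\tr A)^2}{q}\le\frac{(2m+1)^2}{4m(m+1)}\,\frac{(\tr A)^2}{q}.\qedhere
\]
\end{proof}

The last two lemmas of this section are used only in Section \ref{sec:dominant}. The first is a standard consequence of Auerbach's lemma.

\begin{lemma}\label{lem:auerbach}
Let $\mathcal Z$ be an $m$-dimensional subspace of $\R^s$. There are numbers $\sigma_i\ge0$ with $\sum_i\sigma_i=m$ such that $|\lambda_i|\le\sigma_i\|\lambda\|_1$ for all $\lambda\in\mathcal Z$ and all $i$.
\end{lemma}
\begin{proof}
Choose $z^1,\dots,z^m\in\mathcal Z$ of $\ell_1$-norm one spanning a parallelotope of maximal volume. By Cramer's rule, the coordinates of $\lambda\in\mathcal Z$ in this basis have absolute value at most $\|\lambda\|_1$. Take $\sigma_i=\sum_j|z^j_i|$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $k\ge4$ and $0<t<1$, there is a set of at most $800k^2(\ln k)(1-t^2)^{-k/2}$ unit vectors in $\R^k$ with cosine measure at least $t$.
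\end{lemma}
\begin{proof}
By the main theorem of \cite{BW}, the unit sphere of $\R^k$ can be covered by caps of any given acute angular radius so that no point lies in more than $400k\ln k$ caps. Let $\kappa_k$ be the volume of the unit ball of $\R^k$, so that $\kappa_k\le2\kappa_{k-1}$. A cap of radius $\arccos t$ projects onto a $(k-1)$-dimensional ball of radius $\sqrt{1-t^2}$. It therefore occupies a fraction at least
\[
\frac{\kappa_{k-1}}{k\kappa_k}(1-t^2)^{(k-1)/2}\ge\frac{(1-t^2)^{k/2}}{2k}
\]
of the sphere. The centres of the caps form the required set.
\end{proof}

\section{Main Results}\label{sec:main}

For a positive basis in $\Omega$, the polytope $Q(\set)$ is affinely a product of simplices, and the maximum in \eqref{eq:radius} can be bounded from below by averaging over the vertices. We will attach to every positive spanning set a matrix that equals the second moment of this average on $\Omega$, and show that it still gives a lower bound outside $\Omega$.

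\subsection{A maximum principle}\label{sec:max}

In this subsection, $\set$ is a positive spanning set of $\R^n$ whose columns are non-zero but need not have unit length. We write $y_i(x)=1-d_i^\top x$.

\begin{definition}[Admissible pair]
For $x\in\R^n$ and a symmetric $n\times n$ matrix $H$, let
\[
w_i(x,H)=y_i(x)^2+d_i^\top Hd_i,\qquad K(x,H)=\diag\big(w(x,H)\big)-\set^\top H\set .
\]
Thus $K(x,H)$ has diagonal entries $y_i(x)^2$ and off-diagonal entries $-d_i^\top Hd_j$. The pair $(x,H)$ is \emph{admissible} if $x\in Q(\set)$, $H\succeq0$ and $K(x,H)\succeq0$.
\end{definition}

\begin{lemma}\label{lem:admissible}
\begin{enumerate}
\item[(i)] The admissible pairs form a compact set. If $(x,H)$ is admissible and $y_i(x)=0$, then $Hd_i=0$.
\item[(ii)] For $x$ in the interior of $Q(\set)$, the equation
\begin{equation}\label{eq:fixed}
H=\Phi_x(H),\qquad\text{where}\quad\Phi_x(H)=\Big(\sum_{i=1}^s\frac{d_id_i^\top}{w_i(x,H)}\Big)^{-1},
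\end{equation}
has a unique positive definite solution $H(x)$. The pair $(x,H(x))$ is admissible, and $H\preceq H(x)$ for every admissible pair $(x,H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take $\lambda$ with positive entries and $\set\lambda=0$. For an admissible pair we have $K\lambda=\diag(w)\lambda$ and $|K_{ij}|\le y_iy_j$. Hence
\[
\lambda_i\,d_i^\top Hd_i\le\lambda_iw_i=\sum_jK_{ij}\lambda_j\le y_i\sum_j\lambda_jy_j=y_i\sum_j\lambda_j .
\]
Since $H\succeq0$, this proves the second claim. It also bounds $H$, because $Q(\set)$ is bounded and the $d_i$ span $\R^n$. The defining conditions are closed, so compactness follows.

(ii) Let $H\succeq0$. All $w_i$ are positive, and each of the conditions $K(x,H)\succeq0$ and $H\preceq\Phi_x(H)$ says that $H^{1/2}\set\diag(w)^{-1/2}$ has operator norm at most one. They are therefore equivalent. The map $\Phi_x$ is monotone, so if $(x,H)$ is admissible, then so is $(x,\Phi_x(H))$. The pair $(x,0)$ is admissible. By (i), there is an admissible pair $(x,H)$ with $\tr H$ maximal, and this $H$ must solve \eqref{eq:fixed}.

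Now let $H_*$ be any positive definite solution and let $(x,H)$ be admissible. Let $t\ge0$ be minimal with $H\preceq tH_*$. If $t>1$, then $w_i(x,H)<t\,w_i(x,H_*)$ for every $i$, because $y_i(x)>0$. This gives $H\preceq\Phi_x(H)\prec tH_*$, contradicting minimality. Thus $H\preceq H_*$. Applying this to two solutions proves uniqueness.
\end{proof}

We set
\[
H_0=H(0),\qquad p_i=\frac1{1+d_i^\top H_0d_i}\in(0,1).
\]
Then
\begin{equation}\label{eq:masses}
H_0^{-1}=\sum_{i=1}^sp_id_id_i^\top,\qquad\sum_{i=1}^sp_i=q .
\end{equation}
The first identity is \eqref{eq:fixed}. The second follows from $n=\tr(H_0H_0^{-1})=\sum_i(1-p_i)$. Equation \eqref{eq:fixed} has the form of the equations defining M-estimators of scatter \cite{Maronna}, and the $p_i$ are the $\ell_1$ Lewis weights \cite{Lewis} of the null space of $\set$. We will not rely on either fact.

Let $U$ be the matrix with columns $u_i=\sqrt{p_i}\,H_0^{1/2}d_i$. By \eqref{eq:masses}, $UU^\top=\id$. Hence $N=\id-U^\top U$ is the orthogonal projection onto $\ker U$, and it has rank $q$. Its diagonal entries are the $p_i$. We may therefore write $N=\Gamma^\top\Gamma$, where $\Gamma\Gamma^\top=\id$ and the columns of $\Gamma$ are $\sqrt{p_i}\,g_i$ for some unit vectors $g_i\in\R^q$. The identities $\Gamma\Gamma^\top=\id$ and $U\Gamma^\top=0$ give
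\begin{equation}\label{eq:gale}
\sum_ip_ig_ig_i^\top=\id,\qquad\sum_ip_id_ig_i^\top=0 .
\end{equation}
We say that $i$ and $k$ belong to the same \emph{class} if $g_i=g_k$. By \eqref{eq:gale}, there are at least $q$ classes. The next lemma shows that the number of classes detects $\Omega$.

\begin{lemma}[The matrix $H_0$ on $\Omega$]\label{lem:omega}
If there are exactly $q$ classes, then $\set\in\Omega$. If $\set\in\Omega$ has blocks $I_1,\dots,I_q$, then the following hold.
\begin{enumerate}
\item[(i)] For each $j$, we have $\sum_{i\in I_j}p_i=1$ and $\sum_{i\in I_j}p_id_i=0$, and these conditions determine $p$. Moreover,
\begin{equation}\label{eq:gram}
d_i^\top H_0d_k=\begin{cases}\delta_{ik}/p_i-1&\text{if $i$ and $k$ are in the same block,}\\0&\text{otherwise.}\end{cases}
\end{equation}
\item[(ii)] Choose indices $i_j\in I_j$ independently, the index $i$ having probability $p_i$, and put
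\begin{equation}\label{eq:vertex}
v=-H_0(d_{i_1}+\dots+d_{i_q}).
\end{equation}
The possible values of $v$ are exactly the vertices of $Q(\set)$, and $\E v=0$, $\E vv^\top=H_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If there are exactly $q$ classes, the distinct vectors $g_i$ form a basis of $\R^q$. By \eqref{eq:gale}, $\sum_{i\in I}p_id_i=0$ for each class $I$. The vectors indexed by $I$ thus positively span a subspace of dimension at most $|I|-1$. These subspaces together span $\R^n$, and $\sum_I(|I|-1)=n$. So each dimension equals $|I|-1$ and the sum is direct. Therefore $\set\in\Omega$.

(i) Up to scaling, each block has one linear dependence, and its coefficients are positive. Let $p_i'$ be these coefficients, normalized to have sum one on each block. Put $H'=(\sum_ip_i'd_id_i^\top)^{-1}$, and let $U'$ have columns $\sqrt{p_i'}\,H'^{1/2}d_i$. Then $\id-U'^\top U'$ is the orthogonal projection onto $\ker U'$. This kernel has the orthonormal basis $\sum_{i\in I_j}\sqrt{p_i'}\,e_i$, $j=1,\dots,q$, where the $e_i$ are the coordinate vectors. Comparing entries gives \eqref{eq:gram} for $H'$ and $p'$. In particular $1+d_i^\top H'd_i=1/p_i'$, so $H'$ solves \eqref{eq:fixed} at $x=0$. By uniqueness, $H'=H_0$ and $p'=p$.

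(ii) By \eqref{eq:gram}, $d_k^\top v$ equals $1-1/p_k$ if $k$ is a chosen index and equals $1$ otherwise. The unchosen vectors form a basis of $\R^n$, so $v$ is a vertex. Every basis of $\R^n$ contained in $\set$ omits exactly one vector from each block, so every vertex arises in this way. The vectors $d_{i_j}$ are independent with mean zero. Hence $\E v=0$ and $\E vv^\top=H_0(\sum_ip_id_id_i^\top)H_0=H_0$.
\end{proof}

The following proposition is the central step of the paper.

\begin{proposition}[A direction of strict convexity outside $\Omega$]\label{prop:convex}
Let $M$ be positive definite. The function $F(x)=x^\top Mx+\tr(MH(x))$ is smooth near $0$. If $\set\notin\Omega$, then $v^\top\nabla^2F(0)v>0$ for some $v\in\R^n$.
\end{proposition}
\begin{proof}
Replacing $d_i$, $x$, $H$ and $M$ by $H_0^{1/2}d_i$, $H_0^{-1/2}x$, $H_0^{-1/2}HH_0^{-1/2}$ and $H_0^{1/2}MH_0^{1/2}$ preserves $K$, $F$ and membership in $\Omega$. So we may assume that $H_0=\id$. Write $\alpha_i=\sqrt{p_i}$, so that $u_i=\alpha_id_i$ and $\|u_i\|^2=1-p_i$. With $X=xx^\top+H$, equation \eqref{eq:fixed} becomes
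\begin{equation}\label{eq:normal}
H^{-1}=UW^{-1}U^\top,\qquad W=\diag(\omega),\qquad\omega_i=p_iw_i=p_i-2\alpha_iu_i^\top x+u_i^\top Xu_i .
\end{equation}
At $(x,H)=(0,\id)$ we have $W=\id$. Note that $F=\tr(MX)$.

\emph{Step 1: smoothness.} The derivative of $\Phi_0$ at $\id$ is the linear map on symmetric matrices
\[
\T(Y)=\sum_i(u_i^\top Yu_i)\,u_iu_i^\top .
\]
It preserves the order $\preceq$, and $\T(\id)\preceq(1-\min_ip_i)\id$. It is therefore a strict contraction for the operator norm. Thus $1-\T$ is invertible, and
\begin{equation}\label{eq:neumann}
(1-\T)^{-1}(Y)=Y+\T(Y)+\T^2(Y)+\dots\succeq Y\qquad\text{whenever }Y\succeq0 .
\end{equation}
The implicit function theorem and the uniqueness in Lemma \ref{lem:admissible} show that $H(x)$ is smooth near $0$.

\emph{Step 2: derivatives.} Fix $v\in\R^n$, put $x=tv$ and $H=H(tv)$, and let primes denote derivatives at $t=0$. From \eqref{eq:normal},
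\[
(H^{-1})'=-UW'U^\top,\qquad(H^{-1})''=U(2W'^2-W'')U^\top .
\]
Since $H''=2((H^{-1})')^2-(H^{-1})''$ and $U^\top U=\id-N$, it follows that
\begin{equation}\label{eq:derivs}
X'=H'=UW'U^\top,\qquad H''=UW''U^\top-2UW'NW'U^\top .
\end{equation}
Define $z=z(v)\in\R^s$ by $z_i=-\alpha_i\omega_i'$. It depends linearly on $v$. For $k=1,\dots,q$, let $Z_k$ be the diagonal matrix whose $i$th diagonal entry is the $k$th coordinate of $g_i$, and let
\[
B_kv=UZ_kz(v),\qquad C=\sum_{k=1}^qZ_kNZ_k .
\]
We have $\sum_kZ_k^2=\id$ and $C_{ij}=\alpha_i\alpha_j(g_i^\top g_j)^2$.

The $k$th column of $W'\Gamma^\top$ is $-Z_kz$. Also $UW''U^\top=\T(X'')$ and $X''=2vv^\top+H''$. The second identity in \eqref{eq:derivs} thus reads
\begin{equation}\label{eq:second}
(1-\T)(X'')=2\Big(vv^\top-\sum_kB_kvv^\top B_k^\top\Big).
\end{equation}
The first identity in \eqref{eq:derivs}, together with \eqref{eq:normal}, gives
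\[
\omega_i'=-2\alpha_iu_i^\top v+\sum_j(u_i^\top u_j)^2\omega_j' .
\]
Here $(u_i^\top u_j)^2=(\delta_{ij}-N_{ij})^2=(1-2p_i)\delta_{ij}+\alpha_i\alpha_jC_{ij}$. Substituting and dividing by $2\alpha_i$, we find
\begin{equation}\label{eq:first}
U^\top v=z-\tfrac12Cz .
\end{equation}
Consequently $\|v\|^2=\|U^\top v\|^2=\|z\|^2-z^\top Cz+\frac14\|Cz\|^2$. On the other hand,
\[
\sum_k\|B_kv\|^2=\sum_kz^\top Z_k(\id-N)Z_kz=\|z\|^2-z^\top Cz .
\]
Therefore
\begin{equation}\label{eq:square}
\|v\|^2-\sum_k\|B_kv\|^2=\tfrac14\|Cz(v)\|^2\ge0 .
\end{equation}

\emph{Step 3: choice of directions.} Suppose that $\set\notin\Omega$. Let $\mathcal E$ be the space of all $\xi\in\R^s$ such that $\xi_i/\alpha_i$ is constant on each class. By Lemma \ref{lem:omega}, $\dim\mathcal E>q=\dim\ker U$, so $\mathcal L=U\mathcal E$ is not $\{0\}$. The space $\mathcal E$ is invariant under every $Z_k$. It contains the range of $N$, since $(N\xi)_i=\alpha_ig_i^\top\Gamma\xi$, and hence it contains the range of $C$. In particular, $U^\top\mathcal L=(\id-N)\mathcal E\subseteq\mathcal E$. For $v\in\mathcal L$, equation \eqref{eq:first} now shows that $z(v)\in\mathcal E$, and so $B_kv\in\mathcal L$.

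We use a fixed point argument, in the spirit of the Perron--Frobenius theory of positive maps \cite{EH}. Let $\Pi$ be the orthogonal projection onto $\mathcal L$ and let $\Psi(V)=\sum_kB_kVB_k^\top$. By \eqref{eq:square}, $\tr\Psi(V)\le\tr V$ for $V\succeq0$. Hence
\[
V\longmapsto\Psi(V)+\frac{1-\tr\Psi(V)}{\dim\mathcal L}\,\Pi
\]
is a continuous map of the compact convex set $\{V\succeq0:\tr V=1,\ \range V\subseteq\mathcal L\}$ into itself. By Brouwer's theorem, this set contains a matrix $V$ with
\begin{equation}\label{eq:V}
V-\Psi(V)=c\,\Pi\qquad\text{for some }c\ge0 .
\end{equation}
Write $V=\sum_rv_rv_r^\top$, where the $v_r$ span $\range V$.

\emph{Step 4: the constant $c$ is positive.} Suppose that $c=0$. Then $V=\Psi(V)$, so each $B_k$ maps $\range V$ into itself. Taking traces and using \eqref{eq:square} gives $Cz(v_r)=0$ for all $r$. Let $v\in\range V$ and $z=z(v)$. By linearity $Cz=0$, so $z=U^\top v$ by \eqref{eq:first}. Also $\sum_k\|NZ_kz\|^2=z^\top Cz=0$. It follows that
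\[
U^\top B_kv=(\id-N)Z_kz=Z_kU^\top v .
\]
Thus $\mathcal Y=U^\top(\range V)$ is a non-zero subspace of $\mathcal E\cap\ker\Gamma$ that is invariant under every $Z_k$. By polynomial interpolation at the distinct points $g_i$, the coordinate projection onto any class is a polynomial in $Z_1,\dots,Z_q$. Applying these projections to a non-zero element of $\mathcal Y$, we see that $\mathcal Y$ contains $\xi=\sum_{i\in I}\alpha_ie_i$ for some class $I$. But $\Gamma\xi=\sum_{i\in I}p_ig_i$ is a positive multiple of a unit vector. This contradicts $\mathcal Y\subseteq\ker\Gamma$, so $c>0$.

Finally, let $X_r''$ be the value of $X''$ for $v=v_r$. Summing \eqref{eq:second} over $r$ and using \eqref{eq:V} and \eqref{eq:neumann}, we obtain $\sum_rX_r''=2c\,(1-\T)^{-1}(\Pi)\succeq2c\,\Pi$. Therefore
\[
\sum_rv_r^\top\nabla^2F(0)v_r=\tr\Big(M\sum_rX_r''\Big)\ge2c\tr(M\Pi)>0.\qedhere
\]
\end{proof}

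\begin{theorem}[Maximum principle]\label{thm:max}
Let $M$ be positive definite, and let $f(x)$ be the sum of $x^\top Mx$ and an affine function. Every admissible pair $(x,H)$ satisfies
\[
f(x)+\tr(MH)\le\max_{Q(\set)}f .
\]
If equality holds for $(0,H_0)$, then $\set\in\Omega$.
\end{theorem}
\begin{proof}
By compactness, the left-hand side attains its maximum at an admissible pair $(x_*,H_*)$. Let $L$ be the orthogonal complement of $\{d_i:y_i(x_*)=0\}$. By Lemma \ref{lem:admissible}(i), $\range H_*\subseteq L$. If $L=\{0\}$, the maximal value is $f(x_*)$ and the inequality holds.

Otherwise, we pass to the face of $Q(\set)$ that contains $x_*$ in its relative interior. Let the columns of $O$ be an orthonormal basis of $L$. Let $\widetilde\set$ have the columns $O^\top d_i/y_i(x_*)$, for those $i$ with $O^\top d_i\ne0$. These indices satisfy $y_i(x_*)>0$. The polyhedron
\[
Q(\widetilde\set)=\{\xi:x_*+O\xi\in Q(\set)\}
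\]
is bounded, so $\widetilde\set$ positively spans $\R^{\dim L}$. We use tildes for the objects attached to $\widetilde\set$. On the retained indices, the entries of $K(x_*+O\xi,OGO^\top)$ are $y_i(x_*)y_j(x_*)\widetilde K_{ij}(\xi,G)$. Its other entries are zero off the diagonal and non-negative on it. Hence $(\xi,G)$ is admissible for $\widetilde\set$ if and only if $(x_*+O\xi,OGO^\top)$ is admissible for $\set$.

Write $H_*=OG_*O^\top$, $\widetilde M=O^\top MO$ and $\tilde f(\xi)=f(x_*+O\xi)$. Then $(0,G_*)$ maximizes $\tilde f(\xi)+\tr(\widetilde MG)$ over the pairs admissible for $\widetilde\set$. By Lemma \ref{lem:admissible}(ii), $G_*=\widetilde H_0$ and the function $\tilde f(\xi)+\tr(\widetilde M\widetilde H(\xi))$ has a local maximum at $0$. Affine terms do not affect its Hessian, so Proposition \ref{prop:convex} forces $\widetilde\set\in\Omega$. For the random vertex $v$ of $Q(\widetilde\set)$ given by Lemma \ref{lem:omega}(ii), we conclude that
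\[
f(x_*)+\tr(MH_*)=\tilde f(0)+\tr(\widetilde M\widetilde H_0)=\E\tilde f(v)\le\max_{Q(\set)}f .
\]
If equality holds for $(0,H_0)$, then this pair is a maximizer, and the argument applies with $\widetilde\set=\set$.
\end{proof}

\subsection{Optimality over $\Omega^+$}\label{sec:omegaplus}

From now on, the columns of $\set$ are unit vectors. We first describe the positive bases that correspond to partitions of the weights.

\begin{definition}[Adapted positive basis]
A positive basis $\set\in\Omega^+$ with blocks $I_1,\dots,I_q$ is \emph{adapted to $A$ with loads $\ell_1,\dots,\ell_q$} if
\[
A=\sum_{j=1}^q\ell_j\sum_{i\in I_j}p_id_id_i^\top .
\]
\end{definition}

For an adapted positive basis, each subspace $L_j$ is invariant under $A$, and the restriction of $A$ to $L_j$ has trace $\ell_j$. So the $\ell_j$ are indeed the loads of a partition of the weights. The individual blocks in the next lemma correspond to the simplices of \cite{GST}. We include their short construction.

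\begin{lemma}\label{lem:adapted}
For every partition of the weights into $q$ non-empty groups, there is a positive basis adapted to $A$ with the loads of that partition. Every adapted positive basis satisfies $\cm_A(\set)^{-2}=\ell_1^2+\dots+\ell_q^2$.
\end{lemma}
\begin{proof}
Group an orthonormal eigenbasis of $A$ according to the partition, and let $L_j$ be the span of the $j$th group. Identify $L_j$ with $\R^m$, and let $A_j$ be the restriction of $A/\ell_j$ to $L_j$. The matrix $\diag(-1,A_j)$ has trace zero, so its quadratic form vanishes at some unit vector. Its restriction to the orthogonal complement of that vector again has trace zero. Repeating, we obtain an orthonormal basis $(\beta_i,b_i)$, $i=0,\dots,m$, of $\R\times\R^m$ with $\beta_i^2=b_i^\top A_jb_i$. Necessarily $\beta_i\ne0$. The vectors $d_i=A_j^{1/2}b_i/\beta_i$ have unit length, and orthonormality gives
\[
\sum_i\beta_i^2=1,\qquad\sum_i\beta_i^2d_i=0,\qquad\sum_i\beta_i^2d_id_i^\top=A_j .
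\]
The union of these blocks is in $\Omega^+$. It has $p_i=\beta_i^2$ by Lemma \ref{lem:omega}(i), so it is adapted.

If $\set$ is adapted, then $AH_0$ acts on $L_j$ as multiplication by $\ell_j$. Every vertex \eqref{eq:vertex} thus satisfies $Av=-\sum_j\ell_jd_{i_j}$ and $\|Av\|^2=\sum_j\ell_j^2$. The claim follows from \eqref{eq:radius}.
\end{proof}

\begin{theorem}[The optimal value over $\Omega^+$]\label{thm:omegaplus}
For $1\le q\le n$, the maximum of $\cm_A$ over the positive bases of size $n+q$ in $\Omega^+$ is $\Lambda_q(A)^{-1/2}$.
\end{theorem}
\begin{proof}
This value is attained, by Lemma \ref{lem:adapted}. Let $\set\in\Omega^+$ be arbitrary. By \eqref{eq:masses} and Lemma \ref{lem:omega}(i), $H_0^{-1}$ leaves each $L_j$ invariant and has trace one on it. Choose an orthonormal eigenbasis $b_1,\dots,b_n$ of $H_0$, with eigenvalues $h_k$, such that $L_j$ is spanned by the $b_k$ with $k$ in a group $J_j$. Put $c_k=\|Ab_k\|^2$. Since $\sum_{k\in J_j}1/h_k=1$, Lemma \ref{lem:omega}(ii) and the Cauchy--Schwarz inequality give
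\[
\cm_A(\set)^{-2}\ge\E\|Av\|^2=\sum_{k=1}^nc_kh_k\ge\sum_{j=1}^q\Big(\sum_{k\in J_j}\sqrt{c_k}\Big)^2 .
\]
The last expression is a sum of terms $\sqrt{c_kc_l}$, so it is concave in $c$. The vector $c$ is the image of $(a_1^2,\dots,a_n^2)$ under a doubly stochastic matrix. By Birkhoff's theorem, it is a convex combination of permutations of that vector. The expression is therefore at least its value at one of these permutations, which is at least $\Lambda_q(A)$.
\end{proof}

For $A=\id$, this is the optimal value found in \cite{HJP}.

\subsection{Optimality over all positive spanning sets}\label{sec:all}

If the jobs could be divided freely, the optimal sum of squared loads would be $(\tr A)^2/q$. The next theorem shows that this relaxed value cannot be beaten by any set of vectors.

\begin{theorem}\label{thm:main}
Let $\set$ be a positive spanning set of $\R^n$ consisting of $n+q$ unit vectors. Then
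\begin{equation}\label{eq:main}
\cm_A(\set)\le\frac1{\sqrt{\tr(A^2H_0)}}\le\frac{\sqrt q}{\tr A}.
\end{equation}
Moreover, $\cm_A(\set)=\sqrt q/\tr A$ if and only if $\set$ is in $\Omega^+$ and is adapted to $A$ with equal loads. Such a set exists if and only if $q\le n$ and the weights are $q$-balanced.
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:radius} and Theorem \ref{thm:max}, applied to $f(x)=\|Ax\|^2$ and the pair $(0,H_0)$. Since the $d_i$ are unit vectors, \eqref{eq:masses} gives $\tr H_0^{-1}=q$. The Cauchy--Schwarz inequality for the matrices $AH_0^{1/2}$ and $H_0^{-1/2}$ yields
\[
(\tr A)^2\le\tr(A^2H_0)\tr(H_0^{-1})=q\tr(A^2H_0).
\]
This is the second inequality. It is an equality only if $A=\ell H_0^{-1}$, where $\ell=(\tr A)/q$.

Suppose that both inequalities are equalities. Then $\set\in\Omega$ by Theorem \ref{thm:max}. The random vertex \eqref{eq:vertex} satisfies $\|Av\|^2\le\cm_A(\set)^{-2}=q\ell^2$ and $\E\|Av\|^2=\tr(A^2H_0)=q\ell^2$. So $\|Av\|^2=q\ell^2$ for every outcome. Since $AH_0=\ell\id$, this means that
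\[
\|d_{i_1}+\dots+d_{i_q}\|^2=q\qquad\text{for every choice of }i_1,\dots,i_q .
\]
Let $i$ and $k$ lie in different blocks. Conditionally on both being chosen, the left-hand side has expectation $q+2d_i^\top d_k$, because the remaining vectors are independent, have mean zero and have unit length. Hence $d_i^\top d_k=0$ and $\set\in\Omega^+$. The identity $A=\ell\sum_ip_id_id_i^\top$ now says that $\set$ is adapted with all loads equal to $\ell$. In particular, the weights are $q$-balanced. The converse statements follow from Lemma \ref{lem:adapted}.
\end{proof}

The bound also has a geometric form. Suppose that a polytope $P\subset\R^n$ with $n+q$ facets contains the ellipsoid $\{Ax:\|x\|\le1\}$ and lies in a ball with centre $b$ and radius $R$. If $\set$ consists of the outer unit facet normals of $A^{-1}P$, then $Q(\set)\subseteq A^{-1}P$. Using $f(x)=\|Ax-b\|^2$ in the proof above gives
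\[
R^2\ge\|b\|^2+\frac{(a_1+\dots+a_n)^2}{q}.
\]

\begin{example}
Let $n=4$, $s=6$ and $A=\diag(3,1,1,1)$. The only partition with equal loads separates the first weight from the others. So the maximal weighted cosine measure of six unit vectors is $1/\sqrt{18}$. It is attained by $\pm e_1$ together with the vertices of a regular tetrahedron in $e_1^\perp$. The blocks of an optimal set have dimensions $1$ and $3$, whereas for $A=\id$ they have dimensions $2$ and $2$.
\end{example}

Combining Theorems \ref{thm:omegaplus} and \ref{thm:main} with Lemma \ref{lem:loads} covers weights that are not exactly balanced.

\begin{corollary}[Near-optimality of $\Omega^+$]\label{cor:near}
Let $m$ be a positive integer such that $ma_1\le(\tr A)/q$. Then every positive spanning set $\set$ of size $n+q$ satisfies
\[
\cm_A(\set)\le\sqrt{1+\frac1{4m(m+1)}}\ \max_{\Omega^+}\cm_A .
\]
The factor is at most $\sqrt{9/8}<1.061$.
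\end{corollary}

The equality case shows that the computational difficulty of load balancing carries over to the design of positive bases.

\begin{corollary}[Complexity of the design problem]
Given positive integers $a_1,\dots,a_n$ and $A=\diag(a_1,\dots,a_n)$, it is NP-complete to decide whether some positive basis of size $n+2$ satisfies $\cm_A(\set)\ge\sqrt2/\tr A$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, the answer is yes exactly when the integers can be split into two groups with equal sums. This is the partition problem, which is NP-complete \cite{Karp}.
\end{proof}

We now specialize to the usual cosine measure.

\begin{corollary}[Equal weights]\label{cor:equal}
Every set of $s>n$ unit vectors in $\R^n$ satisfies
\[
\cm(\set)\le\frac{\sqrt{s-n}}{n}.
\]
Equality holds if and only if $s-n$ divides $n$ and $\set$ consists of the vertices of $s-n$ regular simplices, centred at the origin, that span pairwise orthogonal subspaces of dimension $n/(s-n)$.
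\end{corollary}
\begin{proof}
If $\set$ is not a positive spanning set, then $\cm(\set)\le0$. Otherwise, apply Theorem \ref{thm:main} with $A=\id$. In the case of equality, $\set\in\Omega^+$, every $L_j$ has dimension $\ell=n/q$, and $H_0=\ell\id$. By \eqref{eq:gram}, distinct vectors of a block have dot product $-1/\ell$, so each block is a centred regular simplex. Conversely, such a union is adapted to $\id$ with equal loads.
\end{proof}

Corollary \ref{cor:equal} proves the conjectures of \cite{BW,HJP}, with uniqueness, whenever $s-n$ divides $n$. Its special case $s=2n$ is the theorem of \cite{Ivanov}. For the other sizes below $2n$, Corollary \ref{cor:near} applies with $m=\lfloor n/(s-n)\rfloor$.

For $q<n$, the lower bound $n^2/q$ on $\cm(\set)^{-2}$ is strictly larger than both bounds in \eqref{eq:ivanov}. Indeed, $n^2/q>n+(n-q)$, and $\ln t<(t-1)/\sqrt t$ for $t=s/q>1$. Table \ref{tab:bounds} gives some values.

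\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
$(n,s)$&$(5,8)$&$(6,9)$&$(7,10)$&$(8,12)$&$(9,12)$\\\hline
Best lower bound in \eqref{eq:ivanov}&7.69&10.86&14.49&14.48&23.06\\\hline
Lower bound of Corollary \ref{cor:equal}&8.33&12&16.33&16&27\\\hline
Value attained in $\Omega^+$&9&12&17&16&27\\\hline
\end{tabular}
\caption{Bounds on the minimal value of $\cm(\set)^{-2}$ over positive spanning sets, rounded down.}\label{tab:bounds}
\end{table}

\subsection{Optimality with dominant weights}\label{sec:dominant}

When the weights are balanced, Theorem \ref{thm:main} shows that an optimal positive basis has zero critical vectors and orthogonal subspaces. Both properties can fail when some weight exceeds the average load. We begin with orthogonality.

\begin{example}
Let $n=3$, $s=6$ and $A=\diag(1,1,\varepsilon)$ with $0<\varepsilon\le0.08$. By Theorem \ref{thm:omegaplus}, the optimal value over $\Omega^+$ is $(2+\varepsilon^2)^{-1/2}$. Let $b_1,b_2,b_3\in\R^2$ be unit vectors with sum zero, let $0<\varphi<\pi/2$, and put $d_j=(b_j\cos\varphi,\sin\varphi)$. The six vectors $\pm d_j$ form a positive basis $\set\in\Omega$. For $x=(u,\xi)\in Q(\set)$, the numbers $\tau_j=d_j^\top x$ lie in $[-1,1]$. Therefore
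\[
\tfrac32\|u\|\cos\varphi=\Big\|\sum_j\tau_jb_j\Big\|\le2,\qquad3|\xi|\sin\varphi=\Big|\sum_j\tau_j\Big|\le3 .
\]
Choosing $\tan^2\varphi=3\varepsilon/4$, we get
\[
\cm_A(\set)^{-2}\le\frac{16}{9\cos^2\varphi}+\frac{\varepsilon^2}{\sin^2\varphi}=\Big(\frac43+\varepsilon\Big)^2<2 .
\]
So $\set$ is strictly better than every member of $\Omega^+$.
\end{example}

\begin{definition}[Gain over $\Omega^+$]
Let $\set$ be a positive spanning set of size $n+q$, where $q\le n$. Its \emph{gain} for the matrix $A$ is
\[
\frac{\cm_A(\set)}{\max_{\Omega^+}\cm_A}=\cm_A(\set)\sqrt{\Lambda_q(A)} .
\]
We denote by $\rho(q)$ the supremum of the gain over all $n\ge q$, all $A$ and all positive bases of size $n+q$.
\end{definition}

The last theorem determines $\rho(q)$ asymptotically and shows that a large gain requires non-zero critical vectors. The proof of (i) adapts the Gaussian rounding argument of \cite{Nesterov}. The doubling of vectors in the proof of (iii) is suggested by Shephard's diagrams \cite{Shephard}.

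\begin{theorem}[The value of critical vectors]\label{thm:price}
\begin{enumerate}
\item[(i)] Every positive basis in $\Omega$ has gain at most $\sqrt{1+2\pi}$.
\item[(ii)] For $0<\theta<1/2$, every positive spanning set of size $n+q\le2n$ has gain at most
\[
\Big(2+\frac1\theta\ln\frac{2q}{\sqrt{1-2\theta}}\Big)^{1/2}.
\]
\item[(iii)] As $q\to\infty$, we have $\rho(q)=(1+o(1))\sqrt{2\ln q}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $R=\cm_A(\set)^{-1}$. By Theorem \ref{thm:main} and Lemma \ref{lem:loads},
\begin{equation}\label{eq:reduce}
\frac{(\tr A)^2}{q}\le R^2,\qquad\Lambda_q(A)\le R^2+\tr A^2 .
\end{equation}

(i) Let $u$ be a standard Gaussian vector in $\R^n$. Put $\tau_i=1$ if $d_i^\top u>0$ and $\tau_i=0$ otherwise, and let $x=H_0\sum_ip_i\tau_id_i$. For $k\in I_j$, equation \eqref{eq:gram} gives
\[
d_k^\top x=\tau_k-\sum_{i\in I_j}p_i\tau_i\le1 .
\]
So $x\in Q(\set)$ and $\|Ax\|\le R$. Since $\E[\tau_iu]=d_i/\sqrt{2\pi}$, equation \eqref{eq:masses} gives $\E[xu^\top]=\id/\sqrt{2\pi}$. Hence
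\[
\frac{\tr A^2}{\sqrt{2\pi}}=\E\big[(Ax)^\top(Au)\big]\le R\,\E\|Au\|\le R\sqrt{\tr A^2}.
\]
Thus $\tr A^2\le2\pi R^2$, and the claim follows from \eqref{eq:reduce}.

(ii) Let $L$ be spanned by orthonormal eigenvectors of $A$ for $a_1,\dots,a_q$. The space $\mathcal Z=\{\lambda\in\R^s:\set\lambda\in L\}$ has dimension $2q$. Let $\sigma_1,\dots,\sigma_s$ be given by Lemma \ref{lem:auerbach}. For non-zero $u\in L$, put $b=A^2u/(R\|Au\|)\in L$. By \eqref{eq:radius}, $b^\top x\le1$ for all $x\in Q(\set)$. So $b$ belongs to the polar of $Q(\set)$, which is the convex hull of the $d_i$. Write $b=\set\lambda$ with $\lambda\ge0$ and $\sum_i\lambda_i=1$. Then $\lambda\in\mathcal Z$, so $\lambda_i\le\sigma_i$. Since $b^\top u=\|Au\|/R$, convexity gives
\[
\exp\big(\theta\|Au\|^2/R^2\big)\le\sum_i\lambda_i\exp\big(\theta(d_i^\top u)^2\big)\le\sum_i\sigma_i\exp\big(\theta(d_i^\top u)^2\big).
\]
Let $u$ be a standard Gaussian vector in $L$. Each $d_i^\top u$ has variance at most one. Taking expectations and applying Jensen's inequality, we obtain
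\[
\sum_{i\le q}a_i^2\le\frac{R^2}{\theta}\ln\frac{2q}{\sqrt{1-2\theta}} .
\]
Moreover, $\sum_{i>q}a_i^2\le a_q\tr A\le(\tr A)^2/q\le R^2$. The claim follows from \eqref{eq:reduce}.

(iii) Taking $\theta$ close to $1/2$ in (ii) gives $\limsup_{q\to\infty}\rho(q)/\sqrt{2\ln q}\le1$. For the lower bound, fix $0<\delta<1$ and $0<\varphi<\pi/2$, and put
\[
k=\lceil\ln^2q\rceil,\qquad t=\sqrt{\frac{2(1-\delta)\ln q}{k}} .
\]
As $q\to\infty$, we have $t\to0$, and the cardinality bound in Lemma \ref{lem:cover} is $q^{1-\delta+o(1)}$. So, for large $q$, there are unit vectors $b_1,\dots,b_{q+k}\in\R^k$ with cosine measure at least $t$. Let $\set$ consist of the vectors
\[
(b_j\cos\varphi,\ \pm e_j\sin\varphi)\in\R^k\times\R^{q+k},\qquad j=1,\dots,q+k .
\]
Here $n=q+2k$ and $s=2(q+k)=n+q$. A point $(u,\xi)$ lies in $Q(\set)$ exactly when
\[
b_j^\top u\cos\varphi+|\xi_j|\sin\varphi\le1\qquad\text{for all }j .
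\]
This forces $\|u\|\le1/(t\cos\varphi)$, and then it bounds $\xi$. Hence $\set$ is a positive spanning set. For each $j$ and each sign, exactly one vector of $\set$ has that sign in the coordinate $\xi_j$. No vector can therefore be deleted, and $\set$ is a positive basis.

Let $A(u,\xi)=(u,\varepsilon\xi)$. By Lemma \ref{lem:loads}, $\Lambda_q(A)\ge k$. By \eqref{eq:radius}, $\liminf_{\varepsilon\to0}\cm_A(\set)\ge t\cos\varphi$. Consequently, for large $q$,
\[
\rho(q)\ge t\sqrt k\cos\varphi=\sqrt{2(1-\delta)\ln q}\,\cos\varphi .
\]
Since $\delta$ and $\varphi$ can be arbitrarily small, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conc}

We asked whether load balancing governs the choice of a positive basis when the components of the gradient carry unequal weights. Over $\Omega^+$, it does so exactly (Theorem \ref{thm:omegaplus}). Over all positive spanning sets, it does so exactly when the weights are balanced (Theorem \ref{thm:main}), and up to a factor $\sqrt{9/8}$ when no weight exceeds the average load (Corollary \ref{cor:near}). For arbitrary weights, the worst-case factor is asymptotic to $\sqrt{2\ln(s-n)}$, and any factor above $\sqrt{1+2\pi}$ requires non-zero critical vectors (Theorem \ref{thm:price}). The family $\Omega$ plays a part in the proofs even for sets outside it, since the maximum in Theorem \ref{thm:max} is always reached at a vertex or on a face described by a member of $\Omega$.

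We have not determined the exact optimum for unbalanced weights. In particular, our results do not settle the conjectures of \cite{BW,HJP} when $q=s-n$ does not divide $n$. If $r$ is the remainder of the division, they place the minimal value of $\cm(\set)^{-2}$ between $n^2/q$ and the conjectured value $n^2/q+r(q-r)/q$. Section \ref{sec:dominant} shows that an argument closing this gap cannot work for all weights. It would be interesting to know whether the condition $a_1\le(\tr A)/q$ already guarantees that some optimal positive basis lies in $\Omega^+$.

\end{document}
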